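# Data-driven synthesis of stochastic barrier functions with polylogarithmic sample size for a given robustness margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time control systems with known non-linear dynamics and i.i.d. noise, not necessarily additive, whose distribution on a known set is available only through samples. Scenario-based designs of Stochastic Barrier Functions (SBFs) need a sample size proportional to the number of barrier parameters and to the inverse of the risk per step. We replace both factors by polylogarithmic ones, for a given robustness margin $\rho$. With $\ell$ regions, a finite input set $U$ and horizon $K$, our algorithm uses
$$O\big(\rho^{-2}\log^3(2K)\log(2K\ell|U|/\beta\rho)\big)$$
samples. With confidence $1-\beta$, it returns a controller and a time-varying barrier that satisfy the barrier conditions for the true distribution at every state. This barrier lies below every barrier of the same abstraction that tolerates Hellinger perturbations of size $\rho$. For Lipschitz dynamics with bounded safe and input sets, we obtain a time-invariant SBF that matches every such robust barrier of given Lipschitz constant up to a slack $2\delta$. The sample size is then linear in the state and input dimensions and polylogarithmic in $1/\delta$. We also prove that order $\rho^{-2}\log(\ell/\beta)$ samples are necessary in the worst case. For finite monotone systems with scalar noise, the algorithm is optimal on every instance up to logarithmic factors. The running time still grows at least linearly with $\ell$ and with $K$ or $1/\delta$.

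## 1 Introduction

Vehicles, robots and other autonomous systems must operate for a very long time with a very small probability of failure. A model of their dynamics is often available, but the disturbances are usually known only through a limited record of measurements. This paper asks how long that record must be if we want to synthesise a controller together with a formal certificate of its safety.

A standard certificate is a Stochastic Barrier Function (SBF) [3], [4]. It is small on the initial states, large on the unsafe states, and increases in expectation by at most a constant $c$ per step. When the noise distribution is unknown, the expectation must be estimated from samples, and a barrier fitted to those samples can overfit them.

Mathiesen, Romao, Calvert, Laurenti and Abate [1], [2] control overfitting with a chance-constrained approximation and the scenario approach [5]. For a piece-wise affine barrier with $\ell$ regions in $\mathbb R^n$, their guarantee requires on the order of $(\ell(n+1)+\log(1/\beta))/\epsilon$ samples, where $\epsilon$ is the violation level. On a grid, $\ell$ is exponential in $n$. Moreover, their constraints force $c\geq\epsilon$, so the sample size must exceed the horizon divided by the certified risk. They leave controller synthesis and non-additive noise open.

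Wu, Wagner, Ong and Xue [6] treat general non-linear dynamics, and Wu, Ong and Xue [7] treat infinite-time safety. Their multi-step guarantees also need a sample size linear in the number of parameters. The expectation-based result in [6] covers one step from a fixed state, and its multi-step extension is left open. Abstraction methods [8], [9] do synthesise controllers. They rely on ambiguity sets that contain the true transition probabilities, and these sets widen as the number of successor regions grows.

The same difficulty is familiar in reinforcement learning. Estimating the optimal *value* only requires concentration for value functions that do not depend on the data [10]. Guarantees for the learned *policy* are harder. Known proofs use independent samples at different states [11], [12], which here would multiply the sample size by $\ell$, or draw new samples at every iteration [13], [14]. These results, and the recent bounds for exogenous inputs in [15], measure errors additively. Used for a risk of order $\delta$, they give sample sizes polynomial in $1/\delta$.

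Our approach is to run $K$ steps of robust dynamic programming with only about $\log_2K$ batches of data. The steps are arranged by their binary expansions, and longer jumps are made with more pessimism than shorter ones. The extra pessimism of a long jump covers all the shorter jumps that later fill it in. Monotonicity then yields the barrier inequality for the true distribution between every two consecutive steps.

We call a barrier *$\rho$-robust* if its inequality survives every perturbation of the noise distribution of Hellinger size $\rho$. The validity of our output does not depend on such a barrier existing. Robust barriers are only the benchmark for its tightness. Our contributions are:

- For $\ell$ regions and finitely many inputs, we synthesise a controller and a valid piece-wise constant barrier that is at least as tight as every $\rho$-robust one of the same abstraction. The sample size is $\rho^{-2}$ times a factor logarithmic in $\ell$ and polylogarithmic in the horizon. It does not depend on the risk level (Theorem 1).
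- We obtain a time-invariant SBF at the price of an additive slack $\delta$, which enters the sample size polylogarithmically. For Lipschitz dynamics on bounded sets, it competes with all $\rho$-robust barriers of a given Lipschitz constant, using a sample size linear in the dimension (Theorem 2 and Corollary 2).
- We show that the factor $\rho^{-2}\log(\ell/\beta)$ is necessary. For finite monotone systems with scalar noise, no valid method improves on ours, on any instance, by more than logarithmic factors in the sample size (Theorem 3).

Several ingredients are known. These are robust dynamic programming [16], duality for divergence balls [17], piece-wise constant barriers [18], and the use of divergence balls that need not contain the true distribution [19]. Lemma 1 uses Cover's mixture argument [20], and our indexing is that of a Fenwick tree [21]. To our knowledge, the schedule of batches and radii and the resulting guarantees are new.

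Section 2 states the problem, and Sections 3 and 4 introduce robust expectations and barriers. Section 5 contains the algorithm and the main theorem. Section 6 treats time-invariant barriers, and Section 7 gives the lower bounds.

## 2 Problem formulation

### 2.1 Notation

Sets and functions are Borel measurable. We write $|x|$ for the maximum norm and $Pg=\int g\,dP$. Inequalities between vectors are entry-wise, and $T^k$ is the $k$-th iterate of a map $T$. Logarithms are natural unless a base is shown.

### 2.2 Problem formulation

Consider the system
$$x(k+1)=f(x(k),u(k),\eta(k)),\qquad x(0)=\bar x, \tag{1}$$
with state in $\mathbb R^n$ and input in $\mathcal U\subseteq\mathbb R^q$. The noise variables $\eta(k)$ are i.i.d. with distribution $P$ on a subset $W$ of a Euclidean space. The map $f$ and the set $W$ are known, while $P$ is arbitrary and unknown. The set $W$ may be the whole space. The setting of [1] has a single input and additive noise.

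**Definition 1 (Failure probability).** Given a safe set $X_s\ni\bar x$, a horizon $K$ and a controller that observes the states, the failure probability is the probability that $x(k)\notin X_s$ for some $k\leq K$.

**Problem 1.** From $N$ i.i.d. samples of $P$, compute a controller and a barrier that, with confidence $1-\beta$, certifies a small failure probability for System (1).

**Approach.** We replace the unknown expectation by a worst case over a Hellinger ball around an empirical distribution. For a fixed integrand, this quantity lies between its true counterparts at slightly smaller and slightly larger radii. We then order the computation so that this fact is only needed for integrands independent of the batch in use.

## 3 Preliminaries

### 3.1 Robust expectations

For distributions $P,Q$ on $W$, let
$$A(P,Q)=\int\sqrt{dP\,dQ},\qquad d(P,Q)=\sqrt{1-A(P,Q)^2}.$$
The distance $d$ is within a factor $\sqrt2$ of the Hellinger distance $\sqrt{1-A}$. For bounded $g$ and $\rho\geq0$, define
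$$R_\rho(P,g)=\sup\{Qg:\ d(P,Q)\leq\rho\}.$$
Here $Q$ ranges over all distributions on $W$, so it may charge points that $P$ does not. The quantity $R_\rho(P,g)$ is non-decreasing in both $g$ and $\rho$. It commutes with adding a constant to $g$, and $R_0(P,g)=Pg$.

Put $\theta(p)=\arcsin\sqrt p$, so that
$$\sqrt{pp'}+\sqrt{(1-p)(1-p')}=\cos(\theta(p')-\theta(p)). \tag{2}$$
By the Cauchy–Schwarz inequality, $A(P,Q)$ is at most (2) with $p=P(E)$ and $p'=Q(E)$, for every event $E$. Hence $d(P,Q)\leq\rho\leq1$ implies
$$Q(E)\leq\varphi_\rho(P(E))\leq\big(\sqrt{P(E)}+\rho\big)^2, \tag{3}$$
where $\varphi_\rho(p)=\sin^2\big(\min\{\theta(p)+\arcsin\rho,\ \pi/2\}\big)$.

### 3.2 Duality

Let $g$ take finitely many values, let $\bar g=\max_W g$, and fix $v<\bar g$. Define
$$y=\frac{v-g}{\bar g-v}\geq-1,\qquad \chi_t=1-\frac1{1+ty},\qquad \Psi_v(P)=\sup_{0\leq t<1}P\chi_t. \tag{4}$$

**Proposition 1.** The value $R_\rho(P,g)$ depends on $P$ only through the distribution of $g$. For every $\rho\geq0$,
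$$R_\rho(P,g)\geq v\iff\Psi_v(P)\leq\rho^2.$$
Consequently, for $\rho\leq1$,
$$R_\rho(P,g)=\inf_{\alpha>\bar g}\Big\{\alpha-\frac{1-\rho^2}{P[(\alpha-g)^{-1}]}\Big\}. \tag{5}$$

This is a form of standard divergence duality [17], and a proof is given in Appendix A.1. For an empirical distribution, (5) is a scalar convex program. For $\rho\geq1$ we have $R_\rho(P,g)=\bar g$.

## 4 Stochastic barrier functions

**Definition 2.** A bounded function $B:\mathbb R^n\to\mathbb R_{\geq0}$ is a *$\rho$-robust SBF with constant $c\geq0$* if $B\geq1$ outside $X_s$ and every $x\in X_s$ has an input $u\in\mathcal U$ with
$$R_\rho\big(P,B(f(x,u,\cdot))\big)\leq B(x)+c. \tag{6}$$
For $\rho=0$ we call $B$ an *SBF*.

The following bound is classical [3]. We state it for barriers indexed by the number of remaining steps.

**Proposition 2.** Let $B_0,\ldots,B_K$ be non-negative functions that are at least $1$ outside $X_s$, and let $c\geq0$. Suppose that, for each $j=1,\ldots,K$, the input $u$ applied at time $K-j$ in a state $x\in X_s$ satisfies
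$$P\,B_{j-1}(f(x,u,\cdot))\leq B_j(x)+c.$$
Then the failure probability is at most $B_K(\bar x)+cK$.

*Proof.* Let $M_k=B_{K-k}(x(k))$ before the first exit from $X_s$, and $M_k=1$ from then on. Then $\mathbb EM_{k+1}\leq\mathbb EM_k+c$, and $M_K$ dominates the indicator of failure. ∎

We compute with a finite abstraction, chosen before seeing the data. Partition $X_s$ into regions $C_1,\ldots,C_\ell$, put $C_0=\mathbb R^n\setminus X_s$, and fix a finite set $U\subseteq\mathcal U$. Let $F(i,u,w)\subseteq\{0,\ldots,\ell\}$ be non-empty, measurable in $w$, and such that
$$f(x,u,w)\in\bigcup_{i'\in F(i,u,w)}C_{i'}\qquad\text{for all }x\in C_i.$$
Any sound over-approximation of the image of a region provides such a map.

We identify $b\in[0,1]^\ell$ with the function equal to $b(i)$ on $C_i$, with the convention $b(0)=1$. Its worst successor value is
$$b^{iu}(w)=\max_{i'\in F(i,u,w)}b(i').$$
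Thus $b(f(x,u,w))\leq b^{iu}(w)$ for $x\in C_i$. For a fixed $c\geq0$, define
$$(T_{P,\rho}\,b)(i)=\max\Big\{0,\ \min_{u\in U}R_\rho(P,b^{iu})-c\Big\}. \tag{7}$$
This operator maps $[0,1]^\ell$ to itself and is non-decreasing in $b$ and $\rho$.

A time-varying $\rho$-robust barrier of the abstraction is a sequence with $b^*_j\geq T_{P,\rho}b^*_{j-1}$. By monotonicity, the smallest one with terminal vector $b_0$ is $T_{P,\rho}^jb_0$.

## 5 Data-driven synthesis of barriers and controllers

### 5.1 Concentration of robust expectations

The empirical distribution can be at distance $1$ from $P$. For a fixed integrand, it nevertheless behaves as if it were close.

**Lemma 1.** Let $g$ be a fixed function with finitely many values, and let $\hat P$ be the empirical distribution of $m$ i.i.d. samples of $P$. Let $\Delta>0$. Each of the inequalities
$$R_\rho(P,g)\leq R_{\rho+\Delta}(\hat P,g)\qquad(\rho\geq0), \tag{8}$$
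$$R_\rho(\hat P,g)\leq R_{\rho+\Delta}(P,g)\qquad(\rho>0) \tag{9}$$
fails with probability at most $15m\,e^{-m\Delta^2}$.

*Proof.* First let $\rho>0$. Put $a=\Delta/(\rho+\Delta)$ and $a'=a/(1-a)=\Delta/\rho$, so that
$$a(\rho+\Delta)^2-a'\rho^2=\Delta^2. \tag{10}$$
For $v<\bar g$, the functions in (4) satisfy
$$1-a\chi_t=\frac{1+(1-a)ty}{1+ty}=\frac1{1+a'\chi_{(1-a)t}}>0.$$
Since $e^x\leq1/(1-x)$ for $x<1$, we obtain
$$e^{a\chi_t}\leq1+a'\chi_{(1-a)t},\qquad e^{-a'\chi_{(1-a)t}}\leq1-a\chi_t. \tag{11}$$

*Inequality (8).* Fix $v<R_\rho(P,g)$. Proposition 1 gives $\Psi_v(P)\leq\rho^2$. By (11) and independence,
$$\mathbb E\,e^{am\hat P\chi_t}\leq e^{a'm\rho^2}\qquad\text{for all }t\in[0,1).$$

We next make this bound uniform in $t$. The map $t\mapsto\chi_t$ is concave and at most $1$, and it is at least $-1$ on $[0,1/2]$. Fix $t_0\in[0,1)$ and let $t=(1-1/m)t_0+t'/m$ with $t'\in[0,1/2]$. Concavity gives $\hat P\chi_t\geq\hat P\chi_{t_0}-2/m$. These values of $t$ fill an interval of length $1/(2m)$. Integrating and taking the supremum over $t_0$ yields
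$$e^{am\Psi_v(\hat P)}\leq2e^2m\int_0^1e^{am\hat P\chi_t}\,dt.$$

By Markov's inequality and (10), the event $\Psi_v(\hat P)>(\rho+\Delta)^2$ has probability at most $2e^2m\,e^{-m\Delta^2}$. By Proposition 1, this is the event $R_{\rho+\Delta}(\hat P,g)<v$. Let $v$ increase to $R_\rho(P,g)$, and note that $2e^2<15$.

For $\rho=0$, use $Pg\leq R_{\rho'}(P,g)$, apply the result to the pair $(\rho',\Delta-\rho')$, and let $\rho'\downarrow0$.

*Inequality (9).* There is nothing to prove if $R_{\rho+\Delta}(P,g)=\bar g$. Otherwise, fix $v$ strictly between these two numbers. By Proposition 1, some $t$ has $P\chi_t>(\rho+\Delta)^2$. Also, $R_\rho(\hat P,g)\geq v$ implies $\hat P\chi_{(1-a)t}\leq\rho^2$. By Markov's inequality, (11) and (10), the latter event has probability at most
$$e^{a'm\rho^2}(1-aP\chi_t)^m\leq e^{-m\Delta^2}.$$
Let $v$ decrease to $R_{\rho+\Delta}(P,g)$. ∎

**Remark 1.** Iterating (7) with a single empirical distribution does not in general give a barrier. Take $c=0$, $b_0=0$, radius $\rho\leq1/2$, and $P$ uniform on $\{1,\ldots,M\}$. Let the initial state move to a state that records the noise $w$. From there, let the system fail exactly when the next noise is even and different from $w$.

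For $M\gg N^2\gg1$, the samples are typically distinct and about half of them are even. The first iteration assigns a lower value to the states that record an even sample, and one common higher value to all other recording states. By (3), the second iteration keeps a constant weight on the lower value. Its true weight is at most $N/M$, so the barrier inequality fails at the initial state.

### 5.2 The algorithm

Fix $K\geq1$, $\beta\in(0,1)$ and a batch size $m\geq1$. Set
$$J=\lfloor\log_2K\rfloor+2,\qquad N=Jm,\qquad \Delta=\sqrt{\frac1m\log\frac{30NK\ell|U|}{\beta}}.$$
Split the samples into $J$ batches of size $m$, with empirical distributions $\hat P_*,\hat P_0,\ldots,\hat P_{J-2}$. For $j\geq1$, let $2^{s(j)}$ be the largest power of two dividing $j$.

**Algorithm 1.** The inputs are $c\geq0$ and a terminal vector $b_0\in[0,1]^\ell$, both independent of the data. For $j=1,\ldots,K$, put $s=s(j)$ and compute
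$$b_j=\big(T_{\hat P_s,\,(2s+3)\Delta}\big)^{2^s}\,b_{j-2^s}, \tag{12}$$
$$U_j(i)=\big\{u\in U:\ R_\Delta(\hat P_*,b_{j-1}^{iu})\leq b_j(i)+c\big\}. \tag{13}$$
At time $K-j$, in region $C_i$, the controller may apply any input in $U_j(i)$.

For example, $b_8$ is computed from $b_0$ by eight iterations with batch $3$. The vector $b_7$ is reached through $b_4$ and $b_6$, with batches $2,1,0$ and decreasing radii. Thus $b_8$ is not computed from $b_7$, yet we will show that the barrier inequality links them.

### 5.3 Main result

**Theorem 1.** Let
$$\rho_N=2J\Delta=\sqrt{\frac{4J^3}{N}\log\frac{30NK\ell|U|}{\beta}}. \tag{14}$$
For every distribution $P$ on $W$, with probability at least $1-\beta$, the following hold for all $j=1,\ldots,K$.

(a) *Validity.* Every set $U_j(i)$ is non-empty, and
$$P\,b_{j-1}(f(x,u,\cdot))\leq b_j(x)+c\qquad\text{for all }i\geq1,\ x\in C_i,\ u\in U_j(i).$$

(b) *Tightness.* We have $b_j\leq T_{P,\rho_N}^{\,j}\,b_0$.

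In particular, the failure probability is at most $b_K(\bar x)+cK$, simultaneously for all $\bar x\in X_s$ and all controllers allowed by (13).

*Proof.* Write $T_s=T_{P,(2s+2)\Delta}$ and $\hat T_s=T_{\hat P_s,(2s+3)\Delta}$. Then
$$T_0\leq T_1\leq\cdots\leq T_{J-1}=T_{P,\rho_N}.$$
By Proposition 1, the outputs depend on a sample $\eta$ only through $F(\cdot,\cdot,\eta)$, which takes finitely many values. All events below are therefore measurable.

*Step 1: independence.* The index $j-2^{s(j)}$ is either zero or divisible by $2^{s(j)+1}$. By induction, $b_j$ depends only on batches with index at least $s(j)$. Hence $b_{j-2^{s(j)}}$ is independent of batch $s(j)$. All vectors $b_j$ are independent of $\hat P_*$.

*Step 2: the good event.* Fix $j$ and put $s=s(j)$. Consider the true iterates
$$\underline a_k=T_s^k\,b_{j-2^s},\qquad \overline a_k=T_{s+1}^k\,b_{j-2^s}.$$
They are independent of batch $s$. We require, for $0\leq k<2^s$ and all $i,u$,
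$$\begin{aligned}
R_{(2s+2)\Delta}(P,\underline a_k^{iu})&\leq R_{(2s+3)\Delta}(\hat P_s,\underline a_k^{iu}),\\
R_{(2s+3)\Delta}(\hat P_s,\overline a_k^{iu})&\leq R_{(2s+4)\Delta}(P,\overline a_k^{iu}).
\end{aligned}\tag{15}$$
We also require, for all $i,u$,
$$P\,b_{j-1}^{iu}\leq R_\Delta(\hat P_*,b_{j-1}^{iu})\leq R_{2\Delta}(P,b_{j-1}^{iu}). \tag{16}$$

Condition on the batches other than the one whose empirical distribution appears. By Lemma 1, each of these inequalities fails with probability at most
$$15m\,e^{-m\Delta^2}=\frac{\beta}{2JK\ell|U|}.$$
At most $K/2^s$ indices $j\leq K$ have $s(j)=s$, so $\sum_j2^{s(j)}\leq(J-1)K$. Over all $j$, (15) and (16) thus contain at most $2JK\ell|U|$ inequalities. They all hold with probability at least $1-\beta$, and we assume this from now on.

*Step 3: bounds for one jump.* By (15), $\underline a_{k+1}\leq\hat T_s\underline a_k$ and $\hat T_s\overline a_k\leq\overline a_{k+1}$. Since $\hat T_s$ is monotone, induction on $k$ gives
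$$\underline a_k\leq\hat T_s^k\,b_{j-2^s}\leq\overline a_k.$$
At $k=2^s$ this reads
$$T_s^{2^s}b_{j-2^s}\ \leq\ b_j\ \leq\ T_{s+1}^{2^s}b_{j-2^s},\qquad s=s(j). \tag{17}$$
The upper bound and induction on $j$ prove (b).

*Step 4: consecutive indices.* Fix $j$ and $s=s(j)$. For $0\leq r<s$ we have $s(j-2^r)=r$, and the jump that produces $b_{j-2^r}$ starts from $b_{j-2^{r+1}}$. The upper bound in (17), together with $T_{r+1}\leq T_s$, gives
$$b_{j-2^r}\leq T_s^{2^r}\,b_{j-2^{r+1}}.$$
Chaining these inequalities for $r=0,\ldots,s-1$ yields
$$b_{j-1}\leq T_s^{2^s-1}\,b_{j-2^s},$$
which is also trivially true when $s=0$. Apply $T_s$ once more and use the lower bound in (17):
$$T_0\,b_{j-1}\leq T_s\,b_{j-1}\leq T_s^{2^s}b_{j-2^s}\leq b_j. \tag{18}$$

*Step 5: the controller.* By (18), every region $i$ has an input $u$ with $R_{2\Delta}(P,b_{j-1}^{iu})\leq b_j(i)+c$. The second inequality in (16) puts this input in $U_j(i)$. For any $u\in U_j(i)$ and $x\in C_i$, the first inequality in (16) gives
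$$P\,b_{j-1}(f(x,u,\cdot))\leq P\,b_{j-1}^{iu}\leq b_j(i)+c.$$
This proves (a). The last assertion follows from Proposition 2. ∎

For $\rho\in(0,1]$, solving $\rho_N\leq\rho$ in (14) gives the sample size stated in the abstract. The algorithm evaluates (5) at most $JK\ell|U|$ times.

**Remark 2.** Theorem 1 also covers infinite-time safety in the form studied in [7]. Suppose that each region of some collection $G$ has an input whose successors under $F$ lie in $G$ for all $w\in W$. Take $c=0$, and let $b_0$ be $0$ on $G$ and $1$ elsewhere. If the controller switches to those inputs at time $K$, the proof of Proposition 2 shows that $b_K(\bar x)$ bounds the probability of ever leaving $X_s$.

We can also compare the output with the best bound that the abstraction would give if $P$ were known. This comparison needs no robustness margin.

**Corollary 1.** Let $c=0$, $b_0=0$ and $p=T_{P,0}^K\,0$. On the event of Theorem 1,
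$$\sqrt{b_K(i)}\leq\sqrt{p(i)}+\rho_N\sqrt K\qquad\text{for all }i.$$
In particular, for $\varepsilon>0$ we have $b_K(i)\leq p(i)+\varepsilon$ whenever
$$N\geq\frac{16K(p(i)+\varepsilon)}{\varepsilon^2}\,J^3\log\frac{30NK\ell|U|}{\beta}.$$

The proof is in Appendix A.2. For a finite system with $F=\{f\}$, the vector $p$ is the optimal failure probability. The leading factor is, up to a constant, the number of noise samples that Monte Carlo simulation uses to evaluate one given controller from one initial state. Synthesis, with a barrier valid at all states, costs only logarithmic factors more.

## 6 Time-invariant barriers

We now produce a single SBF as in Definition 2. It can be used for all horizons at once.

**Theorem 2.** Let $\delta\in(0,1)$ and $H=\lceil1/\delta\rceil$. Run Algorithm 1 with horizon $H$, constant $c$ and $b_0=0$, and let $\rho_N$ be given by (14) with $K=H$. Define
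$$B(i)=\min_{0\leq j\leq H}\Big\{b_j(i)+\frac{H-j}{H}\Big\},\qquad B(0)=1.$$
In region $i$, choose a minimiser $j$ and apply an input from $U_j(i)$, or any input if $j=0$. With probability at least $1-\beta$:

(a) $B$ is an SBF with constant $c+\delta$ under this state feedback.

(b) $B\leq b^*$ for every $b^*\in[0,1]^\ell$ with $T_{P,\rho_N}b^*\leq b^*$.

*Proof.* Work on the event of Theorem 1. The term $j=0$ shows that $B\leq1$. If the chosen minimiser at $i$ is $0$, then $B(i)=1$ and the barrier inequality is immediate.

Suppose that the minimiser is $j\geq1$. On every region, including $C_0$, we have $B\leq b_{j-1}+(H-j+1)/H$. For $x\in C_i$, Theorem 1(a) therefore gives
$$P\,B(f(x,u,\cdot))\leq b_j(i)+c+\frac{H-j+1}{H}=B(i)+c+\frac1H.$$
This proves (a). For (b), Theorem 1(b) and monotonicity give $B\leq b_H\leq T_{P,\rho_N}^H0\leq b^*$. ∎

Since $\ell$ and $|U|$ enter only through a logarithm, a very fine abstraction costs few additional samples.

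**Corollary 2.** Let $\Lambda,L,L_B\geq1$. Suppose that $X_s\subseteq[-\Lambda,\Lambda]^n$, $\mathcal U\subseteq[-\Lambda,\Lambda]^q$, and
$$|f(x,u,w)-f(x',u',w)|\leq L\big(|x-x'|+|u-u'|\big)$$
for all $x,x'\in X_s$, $u,u'\in\mathcal U$ and $w\in W$. Fix $c\geq0$, $\rho\in(0,1]$ and $\beta,\delta\in(0,1/2]$. From
$$N=O\!\left(\frac{\log^3(1/\delta)}{\rho^2}\Big[(n+q)\log\frac{\Lambda LL_B}{\delta}+\log\frac1{\beta\rho}\Big]\right)$$
samples, with an absolute implied constant, one obtains a function $B$ and a state feedback such that, with probability at least $1-\beta$:

(a) $B$ is an SBF with constant $c+2\delta$ under this feedback.

(b) $B\leq B^*+\delta$ for every $L_B$-Lipschitz, $\rho$-robust SBF $B^*$ with constant $c$.

*Proof.* Let $\sigma=\delta/(3LL_B)$. Partition $X_s$ by half-open cubes of side $\sigma$, and choose a point $x_i$ in each region. Form $U$ by choosing one input from each cube of side $\sigma$ that meets $\mathcal U$. Then $\ell|U|\leq(2\Lambda/\sigma+1)^{n+q}$.

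Let $F(i,u,w)$ index the regions that meet the open ball of radius $L\sigma$ around $f(x_i,u,w)$. Apply Theorem 2 with constant $c+\delta$. The stated sample size ensures $\rho_N\leq\rho$, and (a) follows.

For (b), put $b^*(i)=\min\{1,\sup_{C_i}B^*\}$. Let $u^*$ satisfy (6) for $B^*$ at $x_i$, and choose $u\in U$ with $|u-u^*|<\sigma$. Every point of a safe region indexed by $F(i,u,w)$ is within $3L\sigma$ of $f(x_i,u^*,w)$. If $0\in F(i,u,w)$, then some unsafe point, where $B^*\geq1$, is within this distance too. Hence
$$(b^*)^{iu}(w)\leq B^*(f(x_i,u^*,w))+\delta\qquad\text{for all }w\in W.$$
It follows that
$$R_\rho\big(P,(b^*)^{iu}\big)\leq\min\{1,\ B^*(x_i)+c+\delta\}\leq b^*(i)+c+\delta.$$
Theorem 2(b) now gives $B\leq b^*\leq B^*+\delta$. ∎

**Remark 3.** The chance-constrained barriers of [1] are themselves robust. They satisfy $0\leq B^*\leq M$ and, outside a noise event of probability at most $\epsilon$,
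$$B^*(f(x)+\eta)+\xi\leq B^*(x)+c\quad\text{for all }x\in X_s,\qquad\text{with }\xi\geq M\epsilon.$$
By (3), the exceptional event has $Q$-probability at most $4\epsilon$ when $d(P,Q)\leq\sqrt\epsilon$. So $B^*$ is $\sqrt\epsilon$-robust with constant $c+3\xi$.

If $\inf B^*<1$, taking $x$ near the infimum shows that $c\geq\xi$, and the new constant is at most $4c$. For Lipschitz barriers, Corollary 2 therefore matches the chance-constrained program up to this factor and the slack. Apart from logarithms, it uses $n/\epsilon$ samples in place of $\ell(n+1)/\epsilon$.

**Example.** The certified risk can be exponentially smaller than $1/N$. Let $S\geq2$ and consider
$$x(k+1)=\Big(1-\frac1{2S}\Big)x(k)+\eta(k)$$
in $\mathbb R^n$, with $X_s=\{|x|\leq S\}$ and $W=\{|w|\leq1\}$. Worst-case noise drives the state out of $X_s$. Suppose that $P$ is supported on $\{|w|\leq1/8\}$, which the algorithm does not know.

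For $\rho^2=1/20$, inequality (3) gives $R_\rho(P,e^{|w|})\leq e^{1/8}+e/20<e^{1/4}$. Treating $|x|\geq S/2$ and $|x|<S/2$ separately shows that $\min\{1,e^{|x|-S}\}$ is a $\rho$-robust SBF with constant $e^{-S/2}$. It is also $1$-Lipschitz.

Apply Corollary 2 with $\delta=c=e^{-S/2}$. From $O(S^3(nS+\log(1/\beta)))$ samples, it certifies a failure probability of at most $5Ke^{-S/2}$ from the origin, for every $K$. Because $c\geq\epsilon$ in [1], that method needs exponentially many samples in $S$ for the same bound.

## 7 Lower bounds

In this section the systems are finite, with safe states $1,\ldots,\ell$, unsafe state $0$ and $F=\{f\}$. We take $c=0$ and write
$$V_\rho(P)=(T_{P,\rho}^K0)(\bar x).$$
A *method* maps $N$ samples, possibly at random, to a controller and a number $\hat p$. It is *valid* if, for every distribution on $W$, the failure probability of the controller is at most $\hat p$ with probability at least $1-\beta$. Theorem 1 gives a valid method with $\hat p\leq V_{\rho_N}(P)$ at the same confidence.

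Call a system *monotone* if the following hold:

- $W\subset\mathbb R$ is compact;
- the states carry a partial order in which $0$ is the greatest element;
- for each $u$, the map $f(i,u,w)$ is non-decreasing in $i$ and in $w$.

Overflow of a controlled queue or reservoir with random inflow is a typical case.

**Theorem 3.**

(a) Let $h\geq1$ be an integer, $0<\rho\leq1/4$ and $\beta\leq1/16$. There is a system with two inputs, $\ell=2^{h+1}$ and $K=h+1$, and a family of distributions with $V_\rho(P)\leq\rho^2$, with the following property. If a valid method returns $\hat p\leq2\rho^2$ with probability at least $1-\beta$ on every member of the family, then
$$N\geq\frac1{\rho^2}\max\Big\{\frac h{32},\ \frac14\log\frac1{2\beta}\Big\}.$$

(b) Consider any monotone system, horizon and distribution $P$. Let $\rho\in(0,1)$ satisfy $N\rho^2\log(2e/\rho)\leq1/32$. Then every valid method returns $\hat p\geq V_\rho(P)$ with probability at least $3/4-\beta$ under $P$.

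*Proof.* (a) We adapt the classical lower bound for PAC learning [22]. The safe states are the binary strings of length at most $h$ and one absorbing state. Starting from the empty string, each input appends one bit, regardless of the noise. Let
$$W=\{\circ,\dagger\}\cup(\{1,\ldots,h\}\times\{0,1\}).$$
A string of length $h$ moves to the unsafe state if the noise is $\dagger$, or if it is $(k,z)$ and bit $k$ of the string differs from $z$. Otherwise it moves to the absorbing safe state.

Put $\varepsilon=16\rho^2$. For $\tau\in\{0,1\}^h$, let $P_\tau$ give mass $\varepsilon/h$ to each pair $(k,\tau_k)$ and the remaining mass to $\circ$. Choosing the string $\tau$ and applying (3) shows that $V_\rho(P_\tau)\leq\rho^2$.

Suppose that $N\leq h/(32\rho^2)$, and draw $\tau$ uniformly. Each index $k$ is absent from the data with probability at least $1-N\varepsilon/h\geq1/2$. So the controller chooses bit $k$ wrongly with probability at least $1/4$. Its failure probability lies in $[0,\varepsilon]$ and has mean at least $\varepsilon/4$. It therefore exceeds $\varepsilon/8=2\rho^2$ with probability at least $1/7$. The assumptions on the method bound this probability by $2\beta\leq1/8$, a contradiction.

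For the second bound, let $Q$ equal $(1-3\rho^2)P_\tau$ plus mass $3\rho^2$ at $\dagger$. Under $Q$, every controller fails with probability at least $3\rho^2$. Since $Q^N\geq(1-3\rho^2)^NP_\tau^N$, validity requires
$$(1-3\rho^2)^N(1-\beta)\leq\beta.$$
The bound follows from $-\log(1-3\rho^2)\leq4\rho^2$.

(b) We construct one distribution that is as harmful as the whole ball, at all states and times, and then use Le Cam's two-point argument.

Let $G:[0,1]\to W$ be non-increasing, with $G(0)=\max W$, and such that $G$ maps the uniform distribution to $P$. Let $\tilde Q$ be the distribution on $[0,1]$ with distribution function $\varphi_\rho$, and let $Q$ be its image under $G$. If $E\subseteq W$ is non-empty and upward closed, then $G^{-1}(E)$ is an interval containing $0$, of length $P(E)$. Thus $Q(E)=\varphi_\rho(P(E))$. By (3), applied to level sets,
$$Qg\geq R_\rho(P,g)\qquad\text{for every bounded non-decreasing }g. \tag{19}$$

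By induction, each vector $T_{P,\rho}^k0$ is non-decreasing in the state. Its successor values are therefore non-decreasing in $w$. A second induction, using (19), gives $T_{Q,0}^k0\geq T_{P,\rho}^k0$. The left-hand side is the optimal failure probability under $Q$. Hence, when the data come from $Q$, a valid method returns $\hat p\geq V_\rho(P)$ with probability at least $1-\beta$.

It remains to compare the two data distributions. Put $\vartheta=\arcsin\rho$. The affinity cannot decrease under the map $G$. Substituting $p=\sin^2a$ and then $z=2a+\vartheta$, we obtain
$$\begin{aligned}
A(P,Q)&\geq\int_0^1\sqrt{\varphi_\rho'(p)}\,dp
=\int_0^{\pi/2-\vartheta}\sqrt{\sin2a\,\sin(2a+2\vartheta)}\,da\\
&=\int_\vartheta^{\pi/2}\sqrt{\sin^2z-\rho^2}\,dz
\geq\int_\vartheta^{\pi/2}\Big(\sin z-\frac{\rho^2}{\sin z}\Big)dz\\
&=\cos\vartheta-\rho^2\log\frac{1+\cos\vartheta}{\rho}
\geq1-\rho^2\log\frac{2e}\rho.
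\end{aligned}$$
The total variation distance between $P^N$ and $Q^N$ is thus at most
$$\sqrt{1-A(P,Q)^{2N}}\leq\sqrt{2N\rho^2\log(2e/\rho)}\leq1/4.$$
This proves (b). ∎

Part (b) applies with $\rho^2$ of order $1/(N\log(2N))$. By (14), Algorithm 1 reaches this radius with a sample size that is larger only by logarithmic factors.

## 8 Conclusion

We have shown that valid barriers and safe controllers can be learned from noise samples without paying for the number of barrier parameters. For a given robustness margin, the sample size is logarithmic in the number of regions and polylogarithmic in the horizon or the inverse slack. The result covers controller synthesis and non-additive noise, two directions left open in [1].

Three limitations remain. First, the improvement is statistical: the computation still visits every region at every step, and we have not tuned the constants or run experiments. Second, the robust benchmark lets the perturbation depend on the state, so we claim optimality on each instance only for monotone systems. Third, we do not know whether any part of the factor $\log^3K$ is necessary.

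## A Proofs and auxiliary results

### A.1 Proof of Proposition 1

Fix the masses that $Q$ gives to the level sets of $g$. By the Cauchy–Schwarz inequality, the largest possible affinity is $\sum_a\sqrt{P(g=a)Q(g=a)}$. It is attained by making $Q$ proportional to $P$ on each level set of positive $P$-mass. The optimisation therefore takes place over a finite simplex. This proves the first assertion and shows that the maxima below are attained.

Write $z_t=1+ty$, $I_t=P[z_t^{-1}]$ and $I=\inf_{0\leq t<1}I_t=1-\Psi_v(P)$. Since $Qg\geq v$ is equivalent to $Qy\leq0$, it suffices to prove
$$\max\{A(P,Q)^2:\ Qy\leq0\}=I. \tag{20}$$

If $Qy\leq0$, then $A(P,Q)^2\leq(Qz_t)\,I_t\leq I_t$ by Cauchy–Schwarz. This gives one inequality in (20).

For the converse, put $\gamma(t)=P[yz_t^{-2}]$, so that $I_t=P[z_t^{-2}]+t\gamma(t)$. If $\gamma(0)\leq0$, take $Q=P$. Otherwise, consider any $t\in(0,1)$ with $\gamma(t)\geq0$. Add to the measure $z_t^{-2}P$ an atom of mass $\gamma(t)$ at a point where $y=-1$. The resulting measure integrates $y$ to zero and has total mass
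$$Z_t=I_t+(1-t)\gamma(t).$$
Its normalisation $Q_t$ is feasible in (20) and satisfies $A(P,Q_t)^2\geq I_t^2/Z_t$.

If $\gamma$ vanishes at some $t\in(0,1)$, this lower bound equals $I_t\geq I$. If not, then $\gamma>0$ on $(0,1)$ by continuity. In that case $t\gamma(t)\leq I_t$ gives $Z_t\leq I_t/t$, and the lower bound is at least $tI$. Letting $t\uparrow1$ proves (20).

Finally, substitute $\alpha=v+(\bar g-v)/t$, which gives $I_t=(\alpha-v)P[(\alpha-g)^{-1}]$. Thus $I\geq1-\rho^2$ exactly when $v$ is at most the right-hand side of (5). Both sides of (5) are at most $\bar g$, and $v<\bar g$ is arbitrary, so they are equal. ∎

### A.2 Proof of Corollary 1

Write $\rho=\rho_N$. The first claim is trivial if $\rho\geq1$, so let $\rho<1$ and $\kappa=\sqrt{1-\rho^2}$. Put $v_k=T_{P,0}^k0$ and $\bar v_k=T_{P,\rho}^k0\geq v_k$. We show by induction that
$$\theta(\bar v_k(i))-\theta(v_k(i))\leq\arccos(\kappa^k)\qquad\text{for all }i. \tag{21}$$

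This is clear for $k=0$. Assume it for $k$, fix $i$, and let $u$ minimise $Pv_k^{iu}$. Put $g=v_k^{iu}$ and $g'=\bar v_k^{iu}$. Taking maxima over the same successor set preserves (21), so
$$0\leq\theta(g')-\theta(g)\leq\arccos(\kappa^k).$$
If $d(P,Q)\leq\rho$, then (2) and Cauchy–Schwarz give
$$\cos\big(\theta(Qg')-\theta(Pg)\big)\geq\int\Big(\sqrt{gg'}+\sqrt{(1-g)(1-g')}\Big)\sqrt{dP\,dQ}\geq\kappa^{k+1}.$$
Since $v_{k+1}(i)=Pg$ and $\bar v_{k+1}(i)\leq\sup_QQg'$, inequality (21) follows for $k+1$.

The sine is subadditive on $[0,\pi/2]$. Hence
$$\sqrt{\bar v_K(i)}\leq\sqrt{v_K(i)}+\sqrt{1-\kappa^{2K}}\leq\sqrt{p(i)}+\rho\sqrt K.$$
Theorem 1(b) gives $b_K\leq\bar v_K$, which proves the first claim. By (14), the stated condition on $N$ implies
$$\rho\sqrt K\leq\frac{\varepsilon}{2\sqrt{p(i)+\varepsilon}}\leq\sqrt{p(i)+\varepsilon}-\sqrt{p(i)},$$
which proves the second. ∎
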